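# Beyond the Likelihood Perspective on Generalized Means: No Proper Scoring Rule Enlarges the Safe Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of an ensemble can be combined through the normalized generalized mean of order $r$. Razafindralambo et al. (2026) proved that this aggregate always has at least the log-likelihood of the average member exactly when $r\in[0,1]$. We ask how much of this answer is due to the evaluation criterion. We first show that, for any strictly proper scoring rule, two finite orders with this guarantee differ by at most one. We then construct, for every $r\notin[0,1]$, a single classification task with two experts on which aggregating is worse than picking an expert at random under *all* strictly proper scoring rules at once. Finally, we determine the order of magnitude of the room left when there are only $L$ classes. The largest order that some strictly proper rule can justify is $1+\Theta(1/\log L)$, and the smallest is $-\Theta(\log\log L/\log L)$. The scoring rules need not be continuous, bounded or symmetric.

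## 1 Introduction

A basic reason to use an ensemble is that its prediction should score at least as well as a member chosen at random. For arithmetic averages and convex losses, this "wisdom of crowds" follows from Jensen's inequality (see Mattei and Garreau, 2025). For other aggregation rules it depends on both the rule and the loss.

Razafindralambo et al. (2026) settle the question for generalized means evaluated by log-likelihood. The guarantee holds from the geometric mean ($r=0$) to the arithmetic mean ($r=1$), and fails for all other orders.

These failures might be a feature of the log-likelihood. Indeed, with two classes and the Brier score, the guarantee holds for all $r\in[1,2]$ (Section 2.1). One could therefore hope to justify the harmonic or the quadratic mean in general by choosing a suitable criterion, or to find one criterion that covers more than $[0,1]$.

We show that both hopes fail, and we measure what a change of criterion can achieve:

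- In Section 3.1 we prove that a strictly proper scoring rule can move the safe interval but cannot lengthen it.
- In Section 3.2 we give, for each $r\notin[0,1]$, one counterexample that works for every strictly proper scoring rule. For densities on $\mathbb R^d$, no such rule makes any order outside $[0,1]$ safe.
- In Section 3.3 we design scoring rules showing that these counterexamples must be large. The number of classes needed is $\exp\Theta(1/(r-1))$ as $r\downarrow1$, and $\exp\Theta(|r|^{-1}\log|r|^{-1})$ as $r\uparrow0$.

## 2 Background and notations

Let $\Delta_L$ be the set of positive probability vectors, or *forecasts*, on $L\ge2$ classes, and let $u$ be the uniform forecast.

### 2.1 Generalized means and scoring rules

Let $M_r(a_1,\dots,a_k)=(\frac1k\sum_i a_i^r)^{1/r}$, extended by continuity to $r\in\{0,\pm\infty\}$. The pool of order $r$ of $p^{(1)},\dots,p^{(k)}$ is
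$$\mathring p_{k,r}(y)=M_r\big(p^{(1)}(y),\dots,p^{(k)}(y)\big)/Z,$$
where $Z$ is the normalizing constant. Since $M_r$ is nondecreasing in $r$, we have $Z\le1$ for $r\le1$ and $Z\ge1$ for $r\ge1$. We write $p\oplus q$ for the pool of two forecasts.

A *scoring rule* assigns a real reward $S(p,y)$ to the forecast $p$ when the label is $y$. Put $S(p,q)=\sum_y q(y)S(p,y)$. The rule is *proper* if $S(p,q)\le S(q,q)$ for all $p,q$, and *strictly proper* if equality forces $p=q$ (Gneiting and Raftery, 2007). The log-likelihood and the Brier score are strictly proper. The payoff of any decision maker who acts optimally on the forecast, accuracy for example, is proper.

**Definition 2.1 (Safe order).** The order $r$ is *safe* for $S$ if, for all $k$, all forecasts and all labels,
$$S(\mathring p_{k,r},y)\ge\frac1k\sum_{i=1}^kS(p^{(i)},y).$$

Our negative results use only the case $k=2$:
$$S(p\oplus q,y)\ge\tfrac12S(p,y)+\tfrac12S(q,y).\tag{1}$$

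For example, the binary Brier loss is proportional to the squared probability of the wrong class. For $r\in[1,2]$ the pool gives that class probability $M_r/Z\le M_2$, so all these orders are safe.

### 2.2 Two-block forecasts

A rule is *symmetric* if it is unchanged when the same permutation of the classes is applied to the forecast and the label. Averaging a rule over all permutations makes it symmetric, and preserves strict propriety and safety.

Fix a nonempty proper subset $B$ of the classes. For $t>0$, let $v_t$ spread mass $t/(1+t)$ uniformly on $B$ and the rest uniformly outside $B$. For a symmetric strictly proper $S$, let $\alpha(t)$ be the score of $v_t$ on a label in $B$, and $\beta(t)$ its score on a label outside $B$. For $I=[t,t']$ with $t<t'$, put $\Delta\alpha(I)=\alpha(t')-\alpha(t)$ and $\Delta\beta(I)=\beta(t)-\beta(t')$. Strict propriety at $v_t$ and at $v_{t'}$ gives the standard inequalities
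$$t\,\Delta\alpha(I)<\Delta\beta(I)<t'\,\Delta\alpha(I).\tag{2}$$
In particular, $\alpha$ is strictly increasing and $\beta$ is strictly decreasing.

### 2.3 Related work

Generalized means of distributions were studied by Cooke (1991) and Amari (2007), and were recently applied to language models by Chan et al. (2026). Our starting point is Theorems 3.1 and 3.2 of Razafindralambo et al. (2026), which identify $[0,1]$ as the safe range for the log-likelihood. They observe that, for $r>1$, normalization takes mass away from points of consensus. We amplify this effect in Appendix A.

Neyman and Roughgarden (2023) start from a scoring rule and build a pool that scores at least as well as the average expert on every outcome. Chun and Shachter (2011) treat the binary case. We fix the pool and range over all rules.

Reid and Williamson (2010) and Reid et al. (2012) characterize the smooth proper losses that are convex in a given link function. Our proof of Theorem 3.1 is a finite-difference version of their growth bounds for binary losses. Their criteria do not directly cover our pools, which are not defined by averaging in a fixed link. In fact, our counterexamples exploit the way normalization changes the weights of the experts.

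Comparing two forecasters under all proper rules at once is classical (Schervish, 1989; Ehm et al., 2016). We know of no earlier comparison of this kind between a generalized mean and its members.

## 3 Guarantees for generalized means under proper scoring rules

### 3.1 Can the safe interval be longer?

We first build chains of forecasts in which each is the pool of its two neighbours. For real $r$, define a measure on $(0,\infty)$ by
$$\mathrm d\sigma_r(t)=t^{r-1}(1+t)^{-2r}\,\mathrm dt.$$

**Lemma 3.1 (Chains).** *Let $r\in\mathbb R$, $0<a<b$ and $0<\eta<1$. There are $\kappa\in(0,\eta)$ and $a=t_0<\dots<t_{N-1}<b\le t_N$ such that $v_{t_i}=v_{t_{i-1}}\oplus v_{t_{i+1}}$ for $0<i<N$, and every step satisfies*
$$t_{i+1}-t_i\le\eta,\qquad|\sigma_r([t_i,t_{i+1}])-\kappa|\le\eta\kappa.$$

*Proof.* For $r\ne0$, let $W(t)=(t^r,1)/(1+t)^r$. Then $v_t=v_{t'}\oplus v_{t''}$ exactly when $W(t')+W(t'')$ is parallel to $W(t)$. Taking determinants, this reads $\Lambda(t',t)=\Lambda(t,t'')$, where
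$$\Lambda(t,t')=\frac{t'^{\,r}-t^r}{r(1+t)^r(1+t')^r}.$$
For $r=0$ the same criterion holds with $\Lambda(t,t')=\log(t'/t)$.

The function $\Lambda$ is smooth and vanishes on the diagonal, where its derivative in $t'$ is the density of $\sigma_r$. By compactness, for small $\kappa$ every $t\in[a,b]$ has a successor $t'=t+\Theta(\kappa)$ with $\Lambda(t,t')=\kappa$ and $\sigma_r([t,t'])=\kappa+O(\kappa^2)$, uniformly in $t$. Iterate from $a$. ∎

If (1) holds along a chain, then $\alpha(t_i)$ and $\beta(t_i)$ are concave sequences. So $\Delta\alpha$ is nonincreasing from one step to the next, and $\Delta\beta$ is nondecreasing.

**Theorem 3.1 (The safe interval cannot be lengthened).** *If two real orders $r,r'$ are safe for the same strictly proper rule, then $|r-r'|\le1$.*

*Proof.* We may assume that the rule is symmetric. Take $B=\{1\}$, $I=[t,2t]$ with $t<1/2$, and $J=[1,2]$. Consider chains from $t$ to $2$ for a safe order, with associated measure $\sigma$. As $\eta\to0$, the interval $I$ contains, and is covered by, $(1+o(1))\sigma(I)/\kappa$ steps, and likewise for $J$. The monotonicity of the increments gives
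$$\frac{\Delta\alpha(I)}{\sigma_{r'}(I)}\ge\frac{\Delta\alpha(J)}{\sigma_{r'}(J)}>0,\qquad\frac{\Delta\beta(I)}{\sigma_r(I)}\le\frac{\Delta\beta(J)}{\sigma_r(J)}.$$
As $t\to0$, we have $\sigma_r(I)=\Theta(t^r)$ and $\sigma_{r'}(I)=\Theta(t^{r'})$. Hence (2) gives $t^{1+r'}=O(t^r)$, that is, $r\le1+r'$. Exchange $r$ and $r'$ to conclude. ∎

### 3.2 Failure for all scoring rules outside the safe interval

**Definition 3.1 (Universal counterexample).** A *universal counterexample* for $r$ on $L$ classes is a finitely supported random triple $(P,Q,Y)$, made of two forecasts and a label, such that
$$\mathbb E\,S(P\oplus Q,Y)<\tfrac12\mathbb E\,S(P,Y)+\tfrac12\mathbb E\,S(Q,Y)\tag{3}$$
for every strictly proper $S$. We write $L^\star(r)$ for the least $L$ on which one exists.

Adding a vanishing multiple of the log-likelihood shows that every proper rule satisfies (3) with "$\le$". On such a task, no decision maker gains by following the pool instead of a random expert.

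**Theorem 3.2 (Universal failure of the wisdom of crowds).** *Every $r\in[-\infty,+\infty]\setminus[0,1]$ has a universal counterexample. More precisely, $L^\star(\pm\infty)\le3$, and for finite $r$,*
$$L^\star(r)\le\begin{cases}2+2^{\lceil5r/(r-1)\rceil}&\text{if }r>1,\\[2pt]1+2\big\lceil(10^7/\rho^2)^{1/\rho}\big\rceil&\text{if }r<0,\ \text{where }\rho=\min(|r|,\tfrac12).\end{cases}$$

Duality reduces the theorem to finding finitely many incompatible instances of (1).

**Lemma 3.2 (From a finite obstruction to a single task).** *Let $F$ be a finite set of pairs in $\Delta_L$. Suppose that no symmetric strictly proper rule satisfies (1) for all pairs in $F$ and all labels. Then there is a universal counterexample on $L$ classes.*

*Proof.* Close $F$ under permutations of the classes. By averaging, the hypothesis now holds without the word "symmetric". Let $X$ consist of the forecasts in $F$ and the pools of its pairs. On real tables $T=(T(p,y))_{p\in X,\,y\le L}$, consider the linear forms
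$$D_{p,q}(T)=T(q,q)-T(p,q),\qquad\Gamma_{p,q,y}(T)=T(p\oplus q,y)-\tfrac12T(p,y)-\tfrac12T(q,y),$$
indexed by $p\ne q$ in $X$, and by $(p,q)\in F$ and $y\le L$, respectively.

A table with all $D_{p,q}>0$ extends to a strictly proper rule. Indeed, $T'=T-\varepsilon\log$ still has all $D_{p,q}>0$ for small $\varepsilon>0$. Assign to each $q\in\Delta_L$ a row of $T'$ with the largest expectation under $q$. This is a proper rule extending $T'$, and adding $\varepsilon\log$ makes it strictly proper.

The system $D>0$, $\Gamma\ge0$ therefore has no solution. By Motzkin's transposition theorem (Schrijver, 1986, Chapter 7), this means that $\sum\lambda_i\Gamma_i+\sum\mu_jD_j=0$ for some $\lambda,\mu\ge0$ with $\mu\ne0$. Hence $\sum\lambda_i\Gamma_i(S)<0$ for every strictly proper $S$. In particular $\lambda\ne0$, and after normalization it is the required law of $(P,Q,Y)$. ∎

The obstruction depends on the position of $r$.

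**Extreme orders erase the experts' information.** Let $S$ be symmetric and strictly proper, and take the label $1$. For $r=+\infty$, the forecasts $(2,2,1)/5$ and $(2,1,2)/5$ pool to $u$, and both score more than $u$ by (2). For $r=-\infty$, the forecasts $p=(2,1,1)/4$ and $(1,2,1)/4$ pool to $u$, and their average score is $S(p,p)>S(u,p)=S(u,1)$. Lemma 3.2 gives $L^\star(\pm\infty)\le3$.

**When $r>1$, good experts can lose their influence.** Pool $n$ experts who agree on the true class and put their remaining mass on different wrong classes. The odds against the true class grow by the factor $n^{1-1/r}$, yet safety says that the score has not dropped. In later pools, this diluted forecast hardly affects the comparison between the true class and a new rival. We use it to pool good and bad experts in proportion three to one and obtain an exact tie, which contradicts propriety. Appendix A gives the proof.

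**When $r<0$, weights can be changed almost for free.** Safety forces the score to be far more sensitive to probabilities near $1/L$ than to large ones. For small $|r|$, moving a constant mass onto one class then costs the other labels very little, with a factor $L^{-|r|}$. But it changes the normalizing constant of the next pool, and so changes the weight of another expert by a relative amount of order $|r|$. For large $L$ this again produces an impossible tie. Appendix B gives the proof.

**Corollary 3.1 (Densities).** *Let $\varphi$ be a positive density on $\mathbb R^d$, and let $\mathcal Q$ be the class of densities equal to $\varphi$ times a positive simple function. For each $r\notin[0,1]$, there are random $P,Q\in\mathcal Q$ and $Y\in\mathbb R^d$ satisfying (3) for every rule that is strictly proper on $\mathcal Q$ with finite expected scores.*

*Proof.* Partition $\mathbb R^d$ into $L^\star(r)$ cells of positive mass, and let $\varphi_y$ be $\varphi$ conditioned on cell $y$. The map $p\mapsto\tilde p=\sum_yp(y)\varphi_y$ commutes with $\oplus$, because $M_r$ is homogeneous. The rule $(p,y)\mapsto\int S(\tilde p,x)\varphi_y(x)\,\mathrm dx$ is strictly proper. Apply Theorem 3.2, and draw the observation from the density of the selected cell. ∎

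The same argument, applied to a partition of a finite set, gives a universal counterexample on every $L\ge L^\star(r)$ classes.

### 3.3 How many classes does the failure need?

The bounds of Theorem 3.2 blow up as $r$ approaches $[0,1]$. This is unavoidable.

**Theorem 3.3 (Safe orders outside $[0,1]$).** *Let $L\ge2$.*

*(a) If $s>0$, $0<\varepsilon\le1$ and $16sL^{(1+\varepsilon)s}\le\varepsilon$, then $r=-s$ is safe for some strictly proper rule on $L$ classes.*

*(b) For an absolute constant $c>0$, some strictly proper rule on $L$ classes makes every $r\in[1,1+c/\log L]$ safe.*

Both rules are given in Appendix C, and the guarantee holds for ensembles of every size. Let $r_-(L)$ and $r_+(L)$ be the infimum and the supremum of the orders that are safe for at least one strictly proper rule on $L$ classes.

**Corollary 3.2 (What a change of criterion can achieve).** *As $L\to\infty$,*
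$$\frac c{\log L}\le r_+(L)-1\le\frac{5+o(1)}{\log_2L},\qquad(1-o(1))\frac{\log\log L}{\log L}\le-r_-(L)\le2\,\frac{\log\log L}{\log L}.$$
*Moreover, as $s\downarrow0$, $\log L^\star(1+s)=\Theta(1/s)$ and $\log L^\star(-s)=\Theta(s^{-1}\log s^{-1})$.*

*Proof.* No strictly proper rule makes $r$ safe when $L\ge L^\star(r)$. The statements on $r_+$ and $L^\star$ thus follow by comparing Theorems 3.2 and 3.3.

Let $s=\gamma\log\log L/\log L$, so that $L^s=(\log L)^\gamma$. If $\gamma(1+\varepsilon)<1$, Theorem 3.3(a) applies for large $L$. If $\gamma=2$, then $s^2\lfloor(L-1)/2\rfloor^s\to\infty$. For large $L$, Theorem 3.2 then gives $L^\star(r)\le L$ for all $r\le-s$. ∎

## 4 Conclusion

The interval $[0,1]$ does not owe its role to the log-likelihood. No strictly proper rule has a longer safe interval, and every order outside it fails for all such rules on a common task. With $L$ classes, a tailored rule reaches beyond $[0,1]$ only by a vanishing amount, which is larger on the pessimistic side by a factor of order $\log\log L$.

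These are worst-case results, and they are compatible with the good performance of orders slightly above one on particular datasets. We have not optimized the numerical constants, and the exact leading constants in Corollary 3.2 remain open.

# Supplementary Material

- Appendix A proves Theorem 3.2 for $1<r<\infty$.
- Appendix B proves Theorem 3.2 for $-\infty<r<0$.
- Appendix C constructs the rules of Theorem 3.3.

In Appendices A and B we build finitely many pairs that do not depend on the scoring rule. We then assume that a symmetric strictly proper $S$ satisfies (1) on these pairs and reach a contradiction, as Lemma 3.2 requires.

## A Universal counterexample for $r>1$

Let $n=2^{\lceil5r/(r-1)\rceil}$, so that $n^{1-1/r}\ge32$. The classes are $1$, $2$ and a set $R$ of size $n$.

**The forecasts.** For $j\ne1$, let $P_{c,j}$ be proportional to $c$ on class $1$, to $1-c$ on class $j$, and to $\varepsilon$ on each of the other $n$ classes. For $c\in[\frac12,\frac34]$, put
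$$P=P_{c,2},\qquad Q=P_{1-c,2},\qquad O=P_{1/2,2}.$$
Pool the forecasts $P_{c,j}$, $j\in R$, along a balanced binary tree, and call the result $D$. Siblings in the tree are permutations of each other and have the same normalizing constant. So $D$ is the $n$-fold pool:
$$D\propto(c,\varepsilon,w,\dots,w),\qquad w=\Big(\frac{(1-c)^r+(n-1)\varepsilon^r}n\Big)^{1/r}.$$
Finally, let
$$z=D\oplus\big(Q\oplus(D\oplus P)\big).$$

**Choosing a tie.** Put $\tau(p)=p(1)^r-p(2)^r$. Then
$$\tau(p\oplus q)=\frac{\tau(p)+\tau(q)}{A(p,q)^r},\qquad A(p,q)=\sum_y\big(p(y)^r+q(y)^r\big)^{1/r},$$
and $\sum_y\max(p(y),q(y))\le A(p,q)\le2$.

First take $c=\frac34$ and $\varepsilon=0$, using the continuous extension of $\oplus$ to the closed simplex. Then $d=D(1)=3/(3+n^{1-1/r})\le\frac3{35}$ and $\tau_0=\tau(P)=-\tau(Q)\ge2^{-r}$. Since $A(D,P)\ge2-d$ and $\tau(D)=d^r\le2d\,\tau_0$,
$$\tau(D\oplus P)\le\frac{1+2d}{2-d}\,\tau_0\le\frac{41}{67}\tau_0,\qquad\tau\big(Q\oplus(D\oplus P)\big)\le-\frac{26}{67}\,2^{-r}\tau_0.$$
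Also $\tau(D)\le4d\,2^{-r}\tau_0\le\frac{12}{35}2^{-r}\tau_0$. As $\frac{12}{35}<\frac{26}{67}$, we get $\tau(z)<0$.

Fix $\varepsilon\in(0,\frac1{10n})$ small enough that this still holds. At $c=\frac12$ we have $\tau(P)=\tau(Q)=0<\tau(D)$, so $\tau(z)>0$. By continuity we may fix $c\in(\frac12,\frac34)$ with $z(1)=z(2)$.

Now $z$ and $O$ are two-block forecasts for $B=\{1,2\}$. Since $nw\ge1-c\ge\frac14$, we have $D(R)\ge\frac15$. Since $z\ge D/2$ coordinatewise, $z(R)\ge\frac1{10}>O(R)$.

**The contradiction.** Write $b(c)=S(P_{c,j},1)$, which does not depend on $j$. Applying (1) at every node, and then the monotonicity of $\alpha$,
$$\tfrac34b(c)+\tfrac14b(1-c)\le S(z,1)\le S(O,1)=b(\tfrac12).\tag{4}$$

On the other hand, $M_r(c,1-c)\ge\frac12$, so the two-block forecast $P\oplus Q$ puts at least as much mass on $B$ as $O$ does. For $y\in R$, symmetry, (1) and the monotonicity of $\beta$ give
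$$S(P,y)\le S(P\oplus Q,y)\le S(O,y).$$
The inequality $S(P,P)>S(O,P)$ therefore implies
$$c\,b(c)+(1-c)\,b(1-c)>b(\tfrac12).$$
Moreover, $S(P,P)>S(Q,P)$ gives $b(c)>b(1-c)$. Since $c\le\frac34$, this contradicts (4). ∎

## B Universal counterexample for $r<0$

Put
$$s=-r,\qquad\rho=\min(s,\tfrac12),\qquad h=\frac{\rho^2}{1000},\qquad n=\big\lceil(10^7/\rho^2)^{1/\rho}\big\rceil,\qquad L=2n+1.$$
The classes are $0$ and two sets $R_1,R_2$ of size $n$. All forecasts below are constant on $R_1$ and on $R_2$. We take $B=\{0\}$, so that $u=v_{t_u}$ with $t_u=1/(2n)$.

### B.1 Constructing a tie

Represent a forecast by $U_p=(Lp)^{-s}$, and write $U_p(R_i)$ for the common value on $R_i$. Then
$$U_{p\oplus q}=\zeta(p,q)\,\frac{U_p+U_q}2,\qquad\zeta(p,q)=Z^s\le1.$$
Every forecast has $\max U_p\ge1$, so $\zeta(p,q)\ge2/\max(U_p+U_q)$. In particular, if $U_p,U_q\le2$, then $U_{p\oplus q}\le2$ and $\zeta(p,q)\ge\frac12$.

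Let $x^+$ be the forecast whose $U$ is proportional to $1-h$ on $R_1$ and to $1+h$ elsewhere. Let $x^-$ be its image under the exchange of $R_1$ and $R_2$. Since $\min U\le1\le\max U$, we have $|U_{x^\pm}-1|\le3h$ and $U_{x^\pm}(0)\ge1$. Also
$$x^+\oplus x^-=v_{t_-},\qquad t_-=t_u(1+h)^{-1/s}.$$
Define $t_+$ by $1+t_+=(1+t_u)(1+\rho/4)^{1/s}$. Then $1+t_+\le(1+t_u)e^{1/4}$, so $t_+\le\frac13$. We have $U_{v_{t_+}}=1+\rho/4$ outside class $0$, and $U_{v_t}\le2$ for $t\in[t_u,t_+]$.

**Mass on class $0$ changes the normalization.** Let $\zeta_t=\zeta(v_t,x^+)$. Then $\zeta_{t_u}\ge1-2h$. At $t=t_+$, the average of $U_{v_t}$ and $U_{x^+}$ is at least $1+\rho/9$ outside class $0$, and at least $\frac12$ on class $0$. Hence
$$Z\le(1+\rho/9)^{-1/s}\Big(1+\frac{3^{1/s}-1}L\Big).$$
The function $s(3^{1/s}-1)$ is decreasing, so it is at most $\rho\,3^{1/\rho}\le\rho L/100$. Thus $\zeta_{t_+}\le e^{\rho/100}/(1+\rho/9)\le e^{-0.09\rho}\le1-0.08\rho$, and
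$$\zeta_{t_u}-\zeta_{t_+}\ge\rho/16.$$

**Balancing $R_1$ against $R_2$.** Put $\tau(p)=U_p(R_2)-U_p(R_1)$ and $\tau_0=\tau(x^+)=-\tau(x^-)>0$. For $t\in[t_u,t_+]$, let
$$f_t=(v_t\oplus x^+)\oplus(u\oplus x^-).$$
Then $\tau(f_t)$ equals $(\zeta_t-\zeta_{t_u})\tau_0/4$ times a factor in $[\frac12,1]$. It vanishes at $t_u$ and is at most $-\rho\tau_0/128$ at $t_+$.

Choose an integer $m$ with $\theta=2^{-m}\in(\rho/256,\rho/128]$. Put $w_0=x^+$ and $w_{i+1}=u\oplus w_i$, so that $0<\tau(w_m)\le\theta\tau_0$. By continuity there is $t_*\in[t_u,t_+]$ with $\tau(f_{t_*})+\tau(w_m)=0$. Hence
$$z=f_{t_*}\oplus w_m$$
equals $v_{t_z}$ for some $t_z$.

The inequality $U(0)\le(1+h)(U(R_1)+U(R_2))/2$ holds for $x^\pm$, $u$ and $v_{t_*}$, and pooling preserves it. Applied to $z$, it gives $t_z\ge t_-$.

### B.2 The contradiction

Subtract a constant so that $S(u,\cdot)=0$. By symmetry, $x^+$ has one score $g$ on $R_1$ and one score $-\ell$ on $R_2\cup\{0\}$. Let $\lambda=\big(\frac{1+h}{1-h}\big)^{1/s}$ be the ratio of its two probability values. Strict propriety at $x^+$ and at $u$ gives
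$$(n+1)\ell/\lambda<ng<(n+1)\ell.$$
So $\ell>0$ and $g>\ell/\lambda\ge(1-3h/\rho)\ell$.

Apply (1) at every node of $z$, with a label in $R_1$. This gives $8\beta(t_z)\ge\beta(t_*)+(1+4\theta)g-\ell$. Since $\beta$ is decreasing,
$$8\beta(t_-)-\beta(\tfrac13)\ge\Big[\Big(1+\frac\rho{64}\Big)\Big(1-\frac{3\rho}{1000}\Big)-1\Big]\ell\ge\frac{\rho\,\ell}{100}.\tag{5}$$

We now bound the left-hand side from above. Inequality (1) for $(x^+,x^-)$ and the label $0$ gives $\Delta\alpha([t_-,t_u])\le\ell$. By (2), $\beta(t_-)\le t_u\ell$.

Take a chain from $t_-$ to $\frac13$ as in Lemma 3.1, and let $K$ be the number of its steps contained in $[t_-,t_u]$. Every later step has $\Delta\alpha\le\ell/K$. By (2),
$$-\beta(\tfrac13)\le\frac\ell K\sum_{i=K}^{N-1}t_{i+1}.$$
As $\eta\to0$, the coefficient of $\ell$ tends to $\int_{t_u}^{1/3}t\,\mathrm d\sigma_r\big/\sigma_r([t_-,t_u])$. Fix a chain for which it is at most twice this limit. This choice does not involve $S$.

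Let $\omega(t)=(1+t)^2/t$, which decreases on $(0,1)$, so that $\mathrm d\sigma_r=\omega^s\,\mathrm dt/t$. Then $\sigma_r([t_-,t_u])\ge\omega(t_u)^sh/(2s)$, and
$$-\beta(\tfrac13)\le\frac{4\ell}h\,sI,\qquad I=\int_{t_u}^{1/3}\psi(t)\,\mathrm dt,\qquad\psi=\Big(\frac\omega{\omega(t_u)}\Big)^s.$$

On $[t_u,\frac13]$ we have $\psi(t)\le(2t_u/t)^\rho$, so $I\le2n^{-\rho}$. If $s\le\frac12$, this gives $sI\le2\rho n^{-\rho}$. If $s>\frac12$, use
$$-\psi'=\frac{s\psi(1-t)}{t(1+t)}\ge\frac{s\psi}{2t}$$
and integrate by parts to get $sI\le2(t_u+I)\le5n^{-1/2}$. In both cases $sI\le10\rho n^{-\rho}$. Therefore
$$8\beta(t_-)-\beta(\tfrac13)\le\Big(\frac4n+\frac{4\cdot10^4}{\rho\,n^\rho}\Big)\ell\le\frac{5\cdot10^4}{\rho\,n^\rho}\,\ell\le\frac{\rho\,\ell}{200},$$
which contradicts (5). ∎

## C Scoring rules with safe orders outside $[0,1]$

Here we write coordinates as subscripts, and $z_j=q_j/p_j$ for two forecasts $p,q$.

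**Lemma C.1 (A sufficient condition for safety).** *Let $r\ne0$ be real. Suppose that for all $p,y$ there are reals $c_j$ with $\sum_jc_j=0$ such that*
$$S(q,y)\le S(p,y)+\sum_jc_jz_j^r\qquad\text{for all }q.$$
*Then $r$ is safe for $S$.*

*Proof.* Take $p=\mathring p_{k,r}$ and average over $q=p^{(1)},\dots,p^{(k)}$. The average of $z_j^r$ is $Z^r$ for every $j$, so the last sum averages to zero. ∎

### C.1 Negative orders

Under the hypothesis of Theorem 3.3(a), put $a=(1+\varepsilon)s\le\frac18$, $\lambda=1-a$ and $\|p\|_\lambda=(\sum_jp_j^\lambda)^{1/\lambda}$. We use the pseudospherical rule associated with the entropy of Arimoto (1971):
$$S(p,y)=-\big(p_y/\|p\|_\lambda\big)^{-a}.$$
Hölder's inequality gives $-S(p,q)\ge\|q\|_\lambda$, with equality only at $p=q$. So $S$ is strictly proper.

Let $\pi\propto p^\lambda$ and $\pi'\propto q^\lambda$ be probability vectors, and let $m=e^\mu=\|q\|_\lambda/\|p\|_\lambda$. Since $S(q,y)=S(p,y)(z_y/m)^{-a}$ and $S<0$, Lemma C.1 applies once we show
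$$(z_y/m)^{-a}\ge1+(1+\varepsilon)\Big(z_y^{-s}-\sum_j\pi_jz_j^{-s}\Big).$$
Young's inequality gives $(1+\varepsilon)z_y^{-s}\le(z_y/m)^{-a}+\varepsilon m^{-s-s/\varepsilon}$. It therefore suffices to prove
$$(1+\varepsilon)\sum_j\pi_j(z_j/m)^{-s}\ge e^{s\mu}+\varepsilon e^{-s\mu/\varepsilon}.\tag{6}$$

Let $d=\|\sqrt\pi-\sqrt{\pi'}\|_2\le\sqrt2$. Since $z_j/m=(\pi'_j/\pi_j)^{1/\lambda}$,
$$\sum_j\pi_j(z_j/m)^{-s}\ge1+\frac s\lambda\mathrm{KL}(\pi\|\pi')\ge1+sd^2.$$

Next, $\|\sqrt\pi\|_{2/\lambda}=\|p\|_\lambda^{-\lambda/2}\ge L^{-a/2}$, and the same holds for $\pi'$ and $q$. These two norms differ by at most $d$, so
$$|\mu|\le\frac2\lambda L^{a/2}d\le4L^{a/2}d.$$
The hypothesis $16sL^a\le\varepsilon$ gives $s|\mu|/\varepsilon\le1$ and $s\mu^2/\varepsilon\le d^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the right-hand side of (6) is at most
$$(1+\varepsilon)(1+s^2\mu^2/\varepsilon)\le(1+\varepsilon)(1+sd^2).$$
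This proves (6) and Theorem 3.3(a). ∎

### C.2 Orders above one

For $r>1$, the term $z_j^r$ in Lemma C.1 can be huge when $p_j$ is tiny, so the score must be very insensitive to such classes. We start from the power score and normalize it by an Orlicz norm that discounts them.

**The rule.** By rounding the corner of $\min(5w/4,1)$, fix a smooth function $\chi:[0,\infty)\to[0,1]$ with
$$\min(w,1)\le\chi(w)\le\tfrac54w,\qquad0\le\chi'\le\tfrac54,\qquad\chi=1\text{ on }[\tfrac9{10},\infty).$$
Let $a=\min\big(a_0,\frac{\log(10/9)}{2\log L}\big)$, where $a_0$ is a small absolute constant. Put $\varepsilon=(9/10)^{1/a}$, so that $L\le\varepsilon^{-1/2}$. All implied constants below are absolute, and $\eta$ denotes nonnegative quantities that are $O(\varepsilon^{1/4})$, hence $O(a^2)$.

Let $h(x)=\chi(x^a)$ and $H(x)=\int_0^xh$. Note that $h(x)=1$ for $x\ge\varepsilon$. For $p\in(0,\infty)^L$, define $N=N(p)$ by $\sum_jH(p_j/N)=1$. This function is smooth and homogeneous of degree one, and it is convex because $H$ is. Put
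$$x=p/N,\qquad\Phi=\sum_jx_j^{1+a},\qquad E=\sum_jx_jh(x_j),\qquad A=\frac{2-\Phi}E,$$
and define
$$S(p,y)=\frac{1+a}a\,x_y^a+h(x_y)\,A.$$

Since $x-\varepsilon\le H(x)\le x$, on $\Delta_L$ we have $1\le\sum_jx_j=1/N\le1+\eta$, and hence $\Phi\le1+\eta$. Also $E=1+\sum_jK(x_j)$, where $K(x)=xh(x)-H(x)\in[0,\varepsilon]$. So $1\le E\le1+\eta$ and $0<A\le2$.

**The rule is strictly proper.** Let $G(p)=F(\|p\|_{1+a},N(p))$, where $F(m,N)=m^{1+a}N^{-a}/a+2N$. Since $\partial_yN=h(x_y)/E$, we have $S(p,\cdot)=\nabla G(p)$.

The function $F$ is convex. Both its partial derivatives are positive at points coming from $\Delta_L$, since $\partial_NF=2-\Phi$. Moreover, $N$ is convex and $\|\cdot\|_{1+a}$ is strictly convex on $\Delta_L$. For $p\ne q$ in $\Delta_L$, it follows that $G(q)>G(p)+\nabla G(p)\cdot(q-p)$. By homogeneity this is $S(q,q)>S(p,q)$.

**Second derivatives.** Let dots denote derivatives along a line $p+tv$ in $\Delta_L$, and put
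$$\nu=\dot N/N,\qquad\omega=\ddot N/N,\qquad W=\sum_jx_j^{a-1}\dot x_j^2.$$
From $\sum_jh(x_j)\dot x_j=0$ and $\sum_j\dot x_j=-\nu/N$, the Cauchy–Schwarz inequality gives
$$|\nu|\le\sum_{x_j\le\varepsilon}|\dot x_j|\le\sqrt{L\varepsilon^{1-a}W}\le\eta\sqrt W.$$
Differentiating $p=Nx$ twice gives $\ddot x=-\omega x-2\nu\dot x$. Differentiating $\sum_jH(x_j)=1$ twice then gives $\omega E=\sum_jh'(x_j)\dot x_j^2$, so
$$0\le\omega\le\tfrac54aW.$$

It follows that $\dot\Phi=O(\sqrt W)$ and
$$\ddot\Phi=a(1+a)W-(1+a)\Phi\omega-2\nu\dot\Phi=aW-\Phi\omega+O(a^2W).$$
The derivative $K'(x)=ax^a\chi'(x^a)$ vanishes for $x>\varepsilon$, and $K''(x)=O(a^2x^{a-1})$. So $|\dot E|\le\eta\sqrt W$ and $\ddot E=O(a^2W)$. Consequently
$$\dot A=O(\sqrt W),\qquad\ddot A=-aW+\Phi\omega+O(a^2W).$$

Put $w=x_y^a\le1+\eta$ and $\xi=\dot x_y/x_y$. For any smooth $f$, the second derivative of $f(x_y)$ along the line is
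$$x_y^2f''(x_y)\,\xi^2-x_yf'(x_y)\,(\omega+2\nu\xi).$$
Both $x_yh'(x_y)$ and $x_y^2h''(x_y)$ are $O(aw)$. Hence
$$\ddot S=-w\xi^2-\chi(w)\,aW+\big(\chi(w)\Phi-w\big)\omega+w\cdot O\big(a\xi^2+a|\xi|\sqrt W+a^2W\big).$$
The second term is at most $-(1-\eta)waW$. The third is at most $(\frac5{16}+\eta)waW$. The error is $O(\sqrt a)\,w(\xi^2+aW)$. For small $a_0$, therefore, $\ddot S\le-waW/2$.

Since $v=N(\dot x+\nu x)$, we have $\sum_jp_j^{a-1}v_j^2\le2W+2\nu^2\Phi\le3W$. Together with $w\ge p_y^a$, this gives
$$\ddot S\le-\frac a6\,p_y^a\sum_jp_j^{a-1}v_j^2.\tag{7}$$

**First derivatives.** Let $b_j=p_j\partial_jS(p,y)$. Since $S$ is homogeneous of degree zero, $\sum_jb_j=0$. Put $\nu_j=p_j\partial_j\log N=x_jh(x_j)/E$, which lies in $[0,\frac54x_j^{1+a}]$. Then $p_j\partial_jx_i=x_i(\mathbf 1_{i=j}-\nu_j)$. So $p_j\partial_j\Phi$, $p_j\partial_jE$ and $p_j\partial_jA$ are all $O(x_j^{1+a})$, and
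$$b_j=\big((1+a)w+x_yh'(x_y)A\big)(\mathbf 1_{j=y}-\nu_j)+h(x_y)\,p_j\partial_jA\ge-Cp_y^ap_j^{1+a}\tag{8}$$
for an absolute constant $C\ge1$.

**Safety.** Let $e_a(z)=z^{1+a}-1-(1+a)(z-1)\ge0$, and put
$$V=p_y^a\sum_jp_j^{1+a}e_a(z_j).$$
Let $p^t=p+t(q-p)$. Then
$$a(1+a)\int_0^1(1-t)(p_j^t)^{a-1}(q_j-p_j)^2\,\mathrm dt=p_j^{1+a}e_a(z_j).$$
The integrand is nonincreasing in $t$, because $p_j^t/(1-t)$ is increasing. So $[0,\frac12]$ carries at least half of the integral, and on that interval $(p_y^t)^a\ge p_y^a/2$. Taylor's formula and (7) give
$$S(q,y)\le S(p,y)+\sum_jb_j(z_j-1)-\frac V{48}.$$

Let $r=1+\delta$ with $0\le\delta\le a/(48C)$. The function $\delta\mapsto e_\delta(z)$ is convex and vanishes at $0$, so $0\le e_\delta\le(\delta/a)e_a$. By (8),
$$\frac1r\sum_jb_jz_j^r=\sum_jb_j(z_j-1)+\frac1r\sum_jb_je_\delta(z_j)\ge\sum_jb_j(z_j-1)-\frac V{48}.$$
Lemma C.1 applies with $c_j=b_j/r$. Since $a\log L$ is bounded below by a positive absolute constant, this proves Theorem 3.3(b). ∎
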